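\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\Lzwo}{L^2(\Omega)}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\sL}{\mathsf{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Residual damage in a linear PDE-ODE system]{Sharp estimates for the residual damage in a coupled linear PDE-ODE system with localized control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much damage a localized load can remove in a linear gradient enhanced damage model on a convex domain. The model couples an elliptic PDE to an ODE through a penalty parameter $\beta$. It is not null controllable, although its limit for $\beta\to\infty$, the heat equation, is. We show that the null control cost $K_*$ of the heat equation is a sharp threshold. For a fixed load budget below $K_*$, the worst-case damage at the final time $T$ stays bounded away from zero as $\beta\to\infty$. For a fixed budget above $K_*$ it equals $\exp(-\beta T/\delta+r)$, where $\delta$ is the viscosity and $r$ is of exact order $\ln^2\beta$. This is part of a two-sided estimate which is uniform in the penalty and the budget. If the inaccessible region is a centrally symmetric convex body inside the domain, we also determine the leading constant in $r$. For fixed $\beta$ and initial states in $H^2\cap H^1_0$, we obtain the exact order of the residual in terms of the budget, of the Tikhonov parameter, and of the number of equidistant dG(0) time steps.
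\end{abstract}
\maketitle

\section{Introduction}
This paper is concerned with the damage that remains in a body after a localized load of limited size has been applied in the best possible way. We study the optimal control problem
\[\min\ \Vert d(T)\Vert_{\Lzwo}\quad\text{over all loads } l \text{ with } l=0 \text{ outside } (0,T)\times\omega,\quad \Vert l\Vert_{L^2((0,T)\times\omega)}\le K,\]
governed by the state equation
\begin{align}
-\alpha\Delta\varphi(t)+\beta\varphi(t)&=\beta d(t)+l(t)\ \text{ in }\Omega, & \varphi(t)&=0\ \text{ on }\partial\Omega,\label{eq:pde}\\
\partial_t d(t)&=-\tfrac{\beta}{\delta}(d(t)-\varphi(t))\ \text{ in }\Omega, & d(0)&=d_0.\label{eq:ode}
\end{align}
Here $\Omega$ is bounded and convex, and $\omega$ is an open subset which is not dense in $\Omega$. We write $\rho(\beta,K)$ for the optimal value belonging to the worst initial state with $\Vert d_0\Vert_{\Lzwo}\le1$.

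The system was proposed by Holtmannsp\"otter, R\"osch and Vexler \cite{HRV} as a linear version of the damage model of \cite{DH}. They proved discretization error estimates for a tracking problem with fixed $\beta$ and $\omega=\Omega$. Unlike the original model, the linear one allows damage to heal. The penalty parameter $\beta$ serves to force the nonlocal variable $\varphi$ and the local variable $d$ together (see \cite{MS} for this limit in the original model). For $\beta=\infty$ one obtains the heat equation $\delta\partial_td-\alpha\Delta d=l$, whose states can be steered to zero at a finite worst-case cost $K_*$. For finite $\beta$ this is impossible. With $\gamma=\beta T/\delta$, the difference $d(T)-e^{-\gamma}d_0$ depends compactly on $(d_0,l)$, so that $\rho\ge e^{-\gamma}$ for every budget $K$. How much of the null controllability survives the penalization?

We show that, for $\beta\to\infty$, the residual stays bounded away from zero if $K<K_*$. For every fixed $K>K_*$ it attains the exponential rate $e^{-\gamma}$, but misses this bound by a factor which grows faster than any power of $\beta$:
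\begin{equation}\label{eq:intro}
\rho(\beta,K)=\exp\Big(-\frac{\beta T}{\delta}+\big(L^2+o(1)\big)\frac{\delta}{4\alpha T}\ln^2\beta\Big).
\end{equation}
In this form the result holds if $\Omega\setminus\omega$ is a centrally symmetric convex body inside $\Omega$, and $L$ is then its inradius. For any other $\omega$, the factor $L^2+o(1)$ is replaced by one that lies between two positive constants. Theorem \ref{thm:main} contains \eqref{eq:intro} and covers growing budgets as well. For fixed $\beta$ and $d_0\in H^2(\Omega)\cap H^1_0(\Omega)$, the worst-case residual is of exact order $(\ln\ln K/\ln K)^2$. After semidiscretization with $M$ equidistant dG(0) steps it is of exact order $M^{-2}$, even if the budget is unlimited. We do not treat the borderline case $K=K_*$ or the discretization in space.

We turn to related work. For regular $d_0$, elimination of $\varphi$ gives the pseudo-parabolic equation $\delta(1-\frac\alpha\beta\Delta)\partial_td-\alpha\Delta d=l$. The closest result is due to Chaves-Silva and Souza \cite{CS}. Using localized wave packets, they prove that this equation, with fixed coefficients, is not null controllable from a fixed subdomain. Micu \cite{Mi} treats the one-dimensional linearized Benjamin--Bona--Mahony equation and estimates the cost of controlling finitely many modes. We know of no matching bounds for the cost of approximate control of the pseudo-parabolic equation, and of no estimates for its controllability that are uniform in $\beta$. For the heat equation, the cost of approximate control is studied in \cite{FZ}, a Gaussian lower bound for $K_*$ is proved in \cite{M04}, and a hyperbolic singular limit is analyzed in \cite{LZZ}. Zheng \cite{Z} showed that the implicit Euler scheme for the heat equation is not approximately controllable. For discretized parabolic equations, uniformly bounded controls with exponentially small remainders are constructed in \cite{BHL,BH}. These are upper bounds for the remainder, whereas our aim is its exact asymptotic size.

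We use the spectral inequality of Lebeau and Robbiano \cite{LR} in the form proved in \cite{AEWZ}, and the telescoping argument of Miller \cite{M10}. Adjoint states built from compactly supported functions appear in \cite{Z}. The main step here is to show that an adjoint state which is hard to observe is almost of this type. A certain number $\nu$ of its iterated resolvents nearly vanish on $\omega$, and this forces it to oscillate at frequencies of order at least $\nu$. A filter in time removes these oscillations from the observation and leads to the threshold $K_*$.

Section two fixes the setting and the dual formulation. Section three analyzes the adjoint equation. In section four we prove the estimates for the optimal control problem and its semidiscretization, and section five evaluates them in an example.

\section{Mathematical preliminaries}
Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex domain. Let $\omega\subset\Omega$ be open and nonempty with $\Omega\setminus\overline\omega\ne\emptyset$. The parameters $\alpha,\delta,T>0$ are fixed, and $I=(0,T)$. We denote the inner product and norm of $\Lzwo$ by $(\cdot,\cdot)$ and $\Vert\cdot\Vert$, and the $L^2$-norms over $\omega$ and $I\times\omega$ by $\Vert\cdot\Vert_\omega$ and $\Vert\cdot\Vert_{I\times\omega}$. Loads belong to $L^2(I\times\omega)$ and are extended by zero. We study
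\[\rho(\beta,K)=\sup_{\Vert d_0\Vert\le1}\ \min_{\Vert l\Vert_{I\times\omega}\le K}\Vert d(T)\Vert,\qquad
\rho_2(\beta,K)=\sup_{\Vert\Delta d_0\Vert\le1}\ \min_{\Vert l\Vert_{I\times\omega}\le K}\Vert d(T)\Vert,\]
where $d_0\in H^2(\Omega)\cap H^1_0(\Omega)$ in the second supremum.

Let $A=-\Delta$ with homogeneous Dirichlet conditions. Its smallest eigenvalue is $\lambda_1$, and $\Pi(s)$ is the spectral projection onto the eigenvalues $\lambda\le s$. By \cite[Thm.~3 and Rem.~6]{AEWZ} there are $C_0,c_0>0$ with
\begin{equation}\label{eq:LR}
\Vert\Pi(\xi^2)v\Vert\le C_0e^{c_0\xi}\Vert\Pi(\xi^2)v\Vert_\omega\qquad\text{for all } v\in\Lzwo,\ \xi>0.
\end{equation}
Let $K_*$ be the smallest budget with which every $d_0$ in the unit ball of $\Lzwo$ can be steered to zero at time $T$ under $\delta\partial_td+\alpha Ad=l$. It is positive, and it is finite by \cite[Thm.~1]{AEWZ}.

Two lengths describe the geometry. Let $L_->0$ be the supremum of the radii of balls contained in $D=\Omega\setminus\omega$. If $D$ is compact, let $2L_+$ be the minimal width of a slab containing $D$. Otherwise put $L_+=ec_0$. We write
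\[f\approx\sL^2g\qquad\text{if}\qquad L_-^2\le\liminf f/g\le\limsup f/g\le L_+^2.\]
If $D$ is a centrally symmetric convex body, then $L_-=L_+$, and this is an asymptotic equality.

Our estimates are expressed through
\begin{equation}\label{eq:param}
\gamma=\frac{\beta T}{\delta},\quad\Lambda=\gamma+\ln\frac K{K_*},\quad\Gamma=\ln\frac{\Lambda^3}{\gamma^2},\quad\nu=\frac\Lambda\Gamma,\quad\Theta=\frac{\gamma^2}{\nu^2}.
\end{equation}
\begin{assumption}\label{ass}
The numbers $\gamma_0>0$ and $\kappa>1$ are fixed, and $\gamma\ge\gamma_0$, $K\ge\kappa K_*$.
\end{assumption}
Statements about $\Lambda\to\infty$ are always meant uniformly under this assumption.

The substitution $t\mapsto t/T$, $x\mapsto x\sqrt{\delta/(\alpha T)}$, $l\mapsto Tl/\delta$ leaves $\rho$ and $K/K_*$ unchanged. It multiplies $L_\pm^2$ and $\rho_2$ by $\delta/(\alpha T)$, and the budget in $\rho_2$ by a constant. \emph{In the rest of this section, in section three and in all proofs we therefore take $\alpha=\delta=T=1$, so that $\beta=\gamma$.} For large $\Lambda$ we then have $\beta\le\Lambda$ and
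\begin{equation}\label{eq:sizes}
\begin{gathered}
\ln\Lambda\le\Gamma\le4\ln\Lambda,\qquad\gamma_0^2\Lambda^{-2}\le\Theta\le16\ln^2\Lambda,\qquad\beta=o(\nu^2),\\
\ln(\nu^3/\beta^2)=\Gamma-3\ln\Gamma,\qquad\ln(\Lambda/\Theta)=\Gamma-2\ln\Gamma.
\end{gathered}
\end{equation}

Define the self-adjoint operators
\[R=\beta(\beta+A)^{-1},\qquad G=\beta R,\qquad U(t)=e^{-\beta t}e^{tG}.\]
The eigenvalues of $G$ are $b=\beta^2/(\beta+\lambda)\in(0,\beta)$. We write $E(b_0,b_1]$ for the spectral projections of $G$. The state equation becomes $\partial_td=(G-\beta)d+Rl$, and hence
\[d(1)=U(1)d_0+\int_0^1U(1-t)Rl(t)\,dt.\]
The adjoint of the map $l\mapsto d(1)-U(1)d_0$, applied to a terminal datum $p$, has the norm
\[\Ob(p)=\Vert RU(\cdot)p\Vert_{I\times\omega}.\]
Expressing the distance to a closed convex set through its support function gives
\[\min_{\Vert l\Vert_{I\times\omega}\le K}\Vert d(1)\Vert=\max_{\Vert p\Vert\le1}\big\{(d_0,U(1)p)-K\Ob(p)\big\}.\]
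We take the supremum over $d_0$ and use $Ke^\beta=K_*e^\Lambda$ to obtain
\begin{align}
e^\beta\rho&=\sup_{\Vert p\Vert\le1}\big\{\Vert e^Gp\Vert-K_*e^\Lambda\Ob(p)\big\},\label{eq:dual}\\
e^\beta\rho_2&=\sup_{\Vert p\Vert\le1}\big\{\Vert A^{-1}e^Gp\Vert-K_*e^\Lambda\Ob(p)\big\}.\label{eq:dual2}
\end{align}
By the same duality, $K_*$ is the best constant in
\begin{equation}\label{eq:heat}
\Vert e^{-A}p\Vert\le K_*\Vert e^{-tA}p\Vert_{I\times\omega}\qquad\text{for all } p\in\Lzwo.
\end{equation}

\section{Analysis of the adjoint equation}
\subsection{Iterates of the elliptic equation}
We first study data $p$ whose iterated resolvents vanish, or nearly vanish, on $\omega$. In this subsection $\beta>0$ is arbitrary and no constant depends on it. The first lemma constructs such data with low frequency. It uses a radial solution of a high-order buckling problem, whose one-dimensional version goes back to Janet \cite{J}.

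\begin{lemma}\label{lem:test}
Let $0<L<L_-$. For all large $n$ there is $g\in D(A^n)$ with $g=0$ on $\omega$ such that $p=(\beta+A)^ng$ satisfies
\[\Vert p\Vert=1,\qquad\Vert g\Vert\le(eL_-/n)^{2n},\qquad\big((\beta+A)^{-1}p,p\big)\ge(\beta+4n^2/L^2)^{-1}.\]
\end{lemma}
\begin{proof}
Choose a ball $Q$ of radius $r\in(L,L_-)$ with $\overline Q\subset D$, and take its centre as the origin. Put $m=2n$ and $a=N/2-1$. Let $kr$ be the first positive zero of the Bessel function $J_{a+m-1}$. The first zero of $J_\mu$ is asymptotic to $\mu$ \cite[Ch.~15]{W}, so $k\le2n/L$ for large $n$.

For the entire function $\psi(s)=s^{-a/2}J_a(k\sqrt s)$ we have $-\Delta\psi(|x|^2)=k^2\psi(|x|^2)$ and
\[\psi^{(i)}(s)=(-k/2)^is^{-(a+i)/2}J_{a+i}(k\sqrt s).\]
In particular, $\psi^{(m-1)}(r^2)=0$. Let $P$ be the Taylor polynomial of $\psi$ of degree $m-2$ at $r^2$. Set $g(x)=(\psi-P)(|x|^2)$ in $Q$ and $g=0$ elsewhere. Then $0\ne g\in H^m_0(Q)\subset D(A^n)$. Since $\Delta^{m-1}$ annihilates $P(|x|^2)$, we have $(-\Delta)^mg=k^2(-\Delta)^{m-1}g$ in $Q$. Testing with $g$ gives
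\[\int(\lambda-k^2)\lambda^{m-1}\,d\mu_g(\lambda)=0,\]
where $\mu_g$ is the spectral measure of $A$ at $g$. The weight $(1+\beta/\lambda)^{m-1}$ is decreasing in $\lambda$. Hence $\int(\lambda-k^2)(\beta+\lambda)^{m-1}d\mu_g\le0$, that is,
\[\Vert p\Vert^2\le(\beta+k^2)\big((\beta+A)^{-1}p,p\big).\]
Finally, $m$-fold integration in $x_1$ and Plancherel's theorem yield
\[\Vert g\Vert\le\frac{(2r)^m}{m!}\Vert\partial_1^mg\Vert\le\Big(\frac{er}{n}\Big)^{2n}\Vert A^ng\Vert\le\Big(\frac{eL_-}{n}\Big)^{2n}\Vert p\Vert.\]
It remains to normalize $g$.
\end{proof}

The converse must allow for approximate vanishing. For $n\in\mathbb N$ we put
\begin{equation}\label{eq:qk}
q_k=n^{2k}(\beta+A)^{-k}p\quad(0\le k\le n),\qquad\varepsilon_n=e^{-n\sqrt{\ln n}}.
\end{equation}

\begin{proposition}\label{prop:elliptic}
Let $L>L_+$. There are $c,C_1>0$ such that the following holds for all large $n$. If $\Vert p\Vert\le X$ and $\Vert q_k\Vert_\omega\le\varepsilon_nX$ for $k=1,\dots,n$, then
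\[\text{\rm(a)}\quad\Vert q_n\Vert\le C_1^nX,\qquad\qquad\text{\rm(b)}\quad\Vert\Pi(4n^2/L^2-\beta)p\Vert\le e^{-cn}X.\]
\end{proposition}
\begin{proof}
For every $j\le n$, the left-hand side of (b) is at most $(2/L)^{2j}\Vert q_j\Vert$. For (b) it is thus enough to find $L_2<L$ and $\theta>0$ such that
\begin{equation}\label{eq:moment}
\Vert q_j\Vert\le C(L_2/2)^{2j}X\qquad\text{for some } j\in[\theta n,n].
\end{equation}

\emph{1. Arbitrary $\omega$.} With $\xi=2n/c_0$ we have $\Vert q_n-\Pi(\xi^2)q_n\Vert\le(c_0/2)^{2n}X$. By \eqref{eq:LR},
\[\Vert\Pi(\xi^2)q_n\Vert\le C_0e^{2n}\big(\varepsilon_n+(c_0/2)^{2n}\big)X.\]
Hence $\Vert q_n\Vert\le C(ec_0/2)^{2n}X$. This proves (a), and it proves \eqref{eq:moment} if $D$ is not compact.

\emph{2. Localization.} Now let $D$ be compact, say $D\subset\{|x_1|\le L_+\}$. Fix $L_+<L_1<L_2<L$ and choose $\theta\in(0,\frac12)$ so small that
\[w_0:=4(1-2\theta)^2/L_1^2\ >\ w_1:=4/L_2^2.\]
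Put $j=\lceil\theta n\rceil$ and $s=n-j$. Then $s\ge(1-2\theta)n$ for large $n$. We call a quantity \emph{negligible} if it is bounded by $C^n\sqrt{\varepsilon_n}X$ with $C$ independent of $n$. Such a quantity is eventually smaller than $e^{-C'n}X$ for every $C'$.

Take $\chi\in C_c^\infty(\Omega\cap\{|x_1|<L_1\})$ with $0\le\chi\le1$ and $\chi=1$ near $D$, and put $u_k=\chi q_k$. For $k\ge1$, the norm $\Vert u_k-q_k\Vert$ is negligible. From $(\beta-\Delta)q_k=n^2q_{k-1}$ we obtain
\begin{equation}\label{eq:rec}
(\beta-\Delta)u_k=n^2(u_{k-1}+r_k)\ \text{ in }\mathbb R^N,\qquad r_k=-n^{-2}(2\nabla\chi\cdot\nabla q_k+q_k\Delta\chi).
\end{equation}
The support of $\nabla\chi$ is a compact subset of $\omega$. By Caccioppoli's inequality, the integral of $|\nabla q_k|^2$ over this set is at most $C\Vert q_k\Vert_\omega^2+Cn^2\Vert q_{k-1}\Vert_\omega\Vert q_k\Vert_\omega$. Thus $\Vert r_k\Vert$ is negligible.

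Let $\hat u$ denote the unitary Fourier transform and put $w(\xi)=(\beta+|\xi|^2)/n^2$. Iterating \eqref{eq:rec} gives $\hat u_j=w^{-j}\hat u_0+\sum_{k=1}^jw^{k-j-1}\hat r_k$. Therefore
\begin{equation}\label{eq:high}
\Vert\hat u_j\Vert_{L^2(\{w>w_1\})}\le(L_2/2)^{2j}X+\text{negligible}.
\end{equation}

\emph{3. Low frequencies.} Fix $\xi=(\xi_1,\xi')\in\mathbb R^N$ with $w(\xi)\le w_1$. For $f\in L^2$ supported in $\operatorname{supp}\chi$, define the entire function
\[P_f(\zeta)=(2\pi)^{-N/2}\int f(x)e^{-ix'\cdot\xi'}\Big(\cos(\sigma x_1)-i\xi_1\frac{\sin(\sigma x_1)}{\sigma}\Big)dx,\qquad\sigma^2=n^2\zeta-\beta-|\xi'|^2.\]
Then $P_f(w(\xi))=\hat f(\xi)$ and $|P_f(\zeta)|\le Cn\Vert f\Vert e^{L_1|\operatorname{Im}\sigma|}$. The kernel solves $(\beta-\Delta)v=n^2\zeta v$. Hence \eqref{eq:rec} gives $\zeta P_{u_k}=P_{u_{k-1}}+P_{r_k}$, and so
\begin{equation}\label{eq:P}
P_{u_j}=\zeta^sP_{u_n}-\sum_{k=j+1}^n\zeta^{k-j-1}P_{r_k}.
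\end{equation}
For $|z|<1$ put $\zeta(z)=4w_0z/(1+z)^2$ and $y(z)=(1-z)/(1+z)$. Then $w_0-\zeta=w_0y^2$ and $\operatorname{Re}y>0$. The real part of the principal square root does not decrease when a positive number is added to its argument. Since $\beta+|\xi'|^2\le n^2w_0$, we get
\[L_1|\operatorname{Im}\sigma|=L_1\operatorname{Re}\sqrt{\beta+|\xi'|^2-n^2\zeta}\le nL_1\sqrt{w_0}\operatorname{Re}y\le2s\operatorname{Re}y.\]
Thus $H_f(z)=P_f(\zeta(z))e^{-2sy(z)}$ is holomorphic and bounded by $Cn\Vert f\Vert$ on the unit disc. In particular, all Taylor coefficients of $H_{u_j}$ are bounded by $Cn\Vert u_j\Vert$. Those of order less than $s$ are negligible. Indeed, the first term in \eqref{eq:P} contributes a function with a zero of order $s$ at $z=0$, and the contribution of the sum is negligible on $|z|=\frac12$.

The point $\zeta=w(\xi)$ corresponds to some $z\in(0,1)$ with $y=y(z)\ge y_1:=\sqrt{1-w_1/w_0}>0$. There we have $1-z\ge y_1$ and
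\[ze^{2y}=e^{-2(\operatorname{artanh}y-y)}\le e^{-2y_1^3/3}.\]
(This is the exponent known from Kapteyn's inequality \cite[\S8.7]{W}.) Summing the Taylor series gives
\[|\hat u_j(\xi)|=e^{2sy}|H_{u_j}(z)|\le Cne^{-2sy_1^3/3}\Vert u_j\Vert+\text{negligible},\]
uniformly in $\xi$. The set $\{w\le w_1\}$ has volume $O(n^N)$. For large $n$, the $L^2$-norm of $\hat u_j$ over it is therefore at most $\frac12\Vert u_j\Vert$ plus a negligible term. Together with \eqref{eq:high}, this proves \eqref{eq:moment}.
\end{proof}

\subsection{From the evolution to the elliptic iterates}
We now show that a small observation forces almost $\nu$ of the iterates to be small on $\omega$.

\begin{lemma}\label{lem:analytic}
Let Assumption \ref{ass} hold, let $0<\eta<\frac14$ and $n=\lfloor(1-4\eta)\nu\rfloor$. If $\Lambda$ is large and
\begin{equation}\label{eq:hidden}
\Vert e^Gp\Vert\le X,\qquad K_*e^\Lambda\Ob(p)\le X,
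\end{equation}
then $\Vert p\Vert\le X$ and $\Vert q_k\Vert_\omega\le\varepsilon_nX$ for $k=1,\dots,n$.
\end{lemma}
\begin{proof}
The first claim follows from $G\ge0$. Consider the entire function with values in the complex space $L^2(\omega)$ given by
\[F(z)=\int_0^z(Re^{sG}p)|_\omega\,ds=\frac1\beta\sum_{k\ge1}\frac{z^k}{k!}(G^kp)|_\omega.\]
For $|z|\le1$ we have $\Vert F(z)\Vert_\omega\le X$. For $t\in[0,\eta]$ we have
\[\Vert F(t)\Vert_\omega\le e^{\beta\eta}\Ob(p)\le K_*^{-1}e^{-(1-\eta)\Lambda}X.\]
In the unit disc slit along $[0,\eta]$, the harmonic measure of the slit tends to $1$ as $z\to0$. It is thus at least $1-\eta/2$ for $|z|\le r$, with some $r=r(\eta)>0$. We apply the two-constants theorem \cite[Sect.~4.3]{R} to the subharmonic function $\ln\Vert F\Vert_\omega$. For large $\Lambda$ it gives $\Vert F(z)\Vert_\omega\le e^{-(1-2\eta)\Lambda}X$ on $|z|\le r$.

Since $q_k=(n/\beta)^{2k}G^kp$ and $k!\le n^k$, Cauchy's estimates yield
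\[\Vert q_k\Vert_\omega\le\beta\Big(\frac{n^3}{r\beta^2}\Big)^ke^{-(1-2\eta)\Lambda}X.\]
By \eqref{eq:sizes} the bracket is at most $e^\Gamma$. Moreover, $k\Gamma\le(1-4\eta)\Lambda$. Hence $\Vert q_k\Vert_\omega\le e^{-\eta\Lambda}X$, and the claim follows from $\Lambda\ge n\ln n$.
\end{proof}

\subsection{Observation of the low frequencies}
The previous results will not reach the eigenvalues of $G$ near $\beta$ when the budget is bounded. These modes behave like solutions of the heat equation. Let $H_\beta$ be the range of $E(\sqrt\beta,\beta]$.

\begin{lemma}\label{lem:uniform}
Let $K'>K_*$, and let $t_\beta\le1$ tend to $1$ as $\beta\to\infty$. For all large $\beta$,
\[\Vert U(t_\beta)v\Vert\le K'\Vert U(\cdot)v\Vert_{(0,t_\beta)\times\omega}\qquad\text{for all } v\in H_\beta.\]
\end{lemma}
\begin{proof}
\emph{1. A uniform bound.} We follow \cite{M10}. On an eigenfunction of $A$, the operator $U(t)$ acts as multiplication by $e^{-\mu t}$, where
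\begin{equation}\label{eq:mu}
\mu=\frac{\beta\lambda}{\beta+\lambda}\ge\tfrac12\min\{\lambda,\beta\}.
\end{equation}
In $H_\beta$ we have $\lambda<\beta^{3/2}$, and hence $\sqrt\lambda\le1+(2\mu)^{3/4}$. Let $v\in H_\beta$, $0<h\le1$ and $t\in(h/2,h)$. We split $U(t)v$ at $\mu=(\Xi/h)^4$, with $\Xi\ge1$, and apply \eqref{eq:LR} to the lower part. This gives
\[\Vert U(h)v\Vert\le\Vert U(t)v\Vert\le Ce^{C\Xi^3/h^3}\big(\Vert U(t)v\Vert_\omega+e^{-\Xi^4/(2h^3)}\Vert v\Vert\big).\]
Average over $t$ and fix $\Xi$ large. With $\phi(h)=e^{-c_1/h^3}$ and a constant $c_1$ independent of $\beta$, we obtain
\[\phi(h)\Vert U(h)v\Vert-\phi(h/2)\Vert v\Vert\le\int_0^h\Vert U(s)v\Vert_\omega\,ds.\]
We apply this on the intervals $(2^{-i-1}t,2^{-i}t)$, $i\ge0$, and sum. The result is
\begin{equation}\label{eq:tele}
\phi(t/2)\Vert U(t)v\Vert\le\int_0^t\Vert U(s)v\Vert_\omega\,ds,\qquad0<t\le1.
\end{equation}

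\emph{2. The constant.} Suppose that the assertion fails. Then there are $\beta_i\to\infty$ and trajectories $u_i(t)=U(t)v_i$ in $H_{\beta_i}$ with
\[\Vert u_i(t_{\beta_i})\Vert=1,\qquad\Vert u_i\Vert_{(0,t_{\beta_i})\times\omega}<1/K'.\]
By \eqref{eq:tele} and a diagonal argument, we may assume that $u_i(1/k)$ converges weakly for every $k\ge2$. By \eqref{eq:mu}, $U(t)$ converges in operator norm to the compact operator $e^{-tA}$, locally uniformly in $t>0$. Hence $u_i$ converges strongly, locally uniformly on $(0,\infty)$, to a solution $u$ of the heat equation. It satisfies $\Vert u(1)\Vert=1$ and $\Vert u\Vert_{I\times\omega}\le1/K'$. We apply \eqref{eq:heat} to $p=u(\epsilon)$ and let $\epsilon\to0$. This gives $1\le K_*/K'$, a contradiction.
\end{proof}

A general $p$ also has components outside $H_\beta$. They contribute about $e^{-\beta t}\Vert p\Vert$ to the observation at time $t$, which is far more than the residual we aim at. We remove them by combining time shifts of the observation.

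\begin{lemma}\label{lem:filter}
Let $\frac12\le a<1$ and $K'>K_*/a$. For all large $\beta$ and all $p\in\Lzwo$,
\[\Vert E(a\beta,\beta]U(1)p\Vert\le K'\Ob(p)+e^{-3\beta/2}\Vert p\Vert.\]
\end{lemma}
\begin{proof}
Put $m=\lceil5\beta/\ln\beta\rceil$, $\sigma=8/\beta$ and $t_0=2m\sigma$. Then $t_0\to0$ as $\beta\to\infty$. With $x=e^{-\sigma b}$, define
\[f(b)=\sum_{i=0}^m\binom{2m}{i}x^i(1-x)^{2m-i}=1-\sum_{i=m+1}^{2m}\binom{2m}{i}x^i(1-x)^{2m-i}=:\sum_{i=0}^{2m}a_ix^i.\]
For $0\le b\le\sqrt\beta$ and large $\beta$, the first representation gives
\[0\le f(b)\le(4\sigma b)^m\le(32/\sqrt\beta)^m\le e^{-2\beta}.\]
For $b\ge\beta/2$, the second gives $0\le1-f(b)\le(4e^{-4})^m=o(1)$. With $x_0=e^{-\sigma\beta}=e^{-8}$, it also gives
\[\sum_{i=0}^{2m}|a_i|x_0^i\le1+\big(4x_0(1+x_0)\big)^m=1+o(1).\]
We have $U(t)f(G)=\sum_ia_ix_0^iU(t-i\sigma)$, and therefore
\[\Vert U(\cdot)f(G)Rp\Vert_{(t_0,1)\times\omega}\le(1+o(1))\Ob(p).\]
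The function $v=E(\sqrt\beta,\beta]f(G)Rp\in H_\beta$ differs from $f(G)Rp$ by at most $e^{-2\beta}\Vert p\Vert$. Choose $K''\in(K_*,aK')$ and apply Lemma \ref{lem:uniform} to $U(t_0)v$ with $t_\beta=1-t_0$. This yields
\[\Vert U(1)v\Vert\le K''\big((1+o(1))\Ob(p)+e^{-2\beta}\Vert p\Vert\big).\]
On the range of $E(a\beta,\beta]$ we have $f(G)R\ge(1-o(1))a$, which completes the proof.
\end{proof}

\section{Estimates for the associated optimal control problem}
\subsection{Dependence on the penalty and the budget}
Two lemmas locate the frequencies of the adjoint states that are hard to observe. They are stated for $\alpha=\delta=T=1$ and under Assumption \ref{ass}.

\begin{lemma}\label{lem:lower}
Let $0<L<L_-$. There is $c>0$ such that for all large $\Lambda$ there exists $p$ with
\[\Vert p\Vert=1,\qquad\big((\beta+A)^{-1}p,p\big)\ge\frac{L^2}{4\nu^2},\qquad K_*e^\Lambda\Ob(p)\le e^{-c\Lambda}.\]
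\end{lemma}
\begin{proof}
Choose $\eta>0$ with $L'=(1+2\eta)L<L_-$. Let $p$ be given by Lemma \ref{lem:test} for $L'$ and $n=\lceil(1+\eta)\nu\rceil$. The second property follows from $\beta=o(\nu^2)$.

For $k\le n$, the function $R^kp=\beta^k(\beta+A)^{n-k}g$ vanishes on $\omega$. For $k>n$ we have $\Vert R^kp\Vert\le\beta^n\Vert g\Vert$. We insert this into
\[RU(t)p=e^{-\beta t}\sum_{k\ge0}\frac{(\beta t)^k}{k!}R^{k+1}p\]
and use $e^{-x}\sum_{k\ge n}x^k/k!\le x^n/n!$. With \eqref{eq:sizes} we arrive at
\[\Ob(p)\le\frac{\beta^{2n}}{n!}\Vert g\Vert\le\Big(\frac{e^3L_-^2\beta^2}{n^3}\Big)^n\le e^{-n(\Gamma-3\ln\Gamma-C)}\le e^{-(1+\eta/2)\Lambda}.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:upper}
Let $L>L_+$ and $\frac12\le a<1$. There is $c>0$ such that for all large $\Lambda$, \eqref{eq:hidden} implies
\[\Vert e^GE(L^2\Theta/4,a\Lambda]p\Vert\le e^{-c\nu}X.\]
\end{lemma}
\begin{proof}
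Choose $\eta>0$ with $1-5\eta\ge a$ and $L'=(1-5\eta)L>L_+$. Put $n=\lfloor(1-4\eta)\nu\rfloor$. By Lemma \ref{lem:analytic} we may apply Proposition \ref{prop:elliptic} with $L'$.

An eigenvalue $b>L^2\Theta/4$ of $G$ corresponds to $\beta+\lambda<4\nu^2/L^2\le4n^2/L'^2$. Put $\Theta_n=\beta^2/n^2$ and $b_1=e^2C_1\Theta_n$. Then $b_1=O(\ln^2\Lambda)=o(n)$, and part (b) gives
\[\Vert e^GE(L^2\Theta/4,b_1]p\Vert\le e^{b_1-cn}X\le e^{-cn/2}X.\]
Next we claim that
\[b\le n\ln\frac{b}{eC_1\Theta_n}\qquad\text{for } b_1\le b\le a\Lambda.\]
By concavity it is enough to check the endpoints. At $b=b_1$ the right-hand side is $n$. At $b=a\Lambda$ it is $n(\Gamma-2\ln\Gamma+O(1))=(1-4\eta+o(1))\Lambda$ by \eqref{eq:sizes}. This proves the claim. Since $q_n=(G/\Theta_n)^np$, part (a) now gives
\[\Vert e^GE(b_1,a\Lambda]p\Vert\le(eC_1)^{-n}\Vert q_n\Vert\le e^{-n}X.\qedhere\]
\end{proof}

We can now prove the main result, which we state for general $\alpha,\delta,T$.

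\begin{theorem}\label{thm:main}
Let $\gamma_0>0$ and $\kappa>1$. Uniformly for $\gamma\ge\gamma_0$ and $K\ge\kappa K_*$, as $\Lambda=\gamma+\ln(K/K_*)\to\infty$,
\[\ln\big(e^{\gamma}\rho(\beta,K)\big)\approx\sL^2\,\frac{\delta}{4\alpha T}\Big(\frac\gamma\Lambda\ln\frac{\Lambda^3}{\gamma^2}\Big)^2.\]
\end{theorem}
\begin{proof}
After normalization the claim reads $\ln(e^\beta\rho)\approx\sL^2\Theta/4$.

\emph{Lower bound.} Let $L<L_-$ and take $p$ from Lemma \ref{lem:lower}. By Jensen's inequality,
\[\Vert e^Gp\Vert\ge(e^Gp,p)\ge e^{(Gp,p)}\ge e^{L^2\Theta/4}.\]
Hence \eqref{eq:dual} gives $e^\beta\rho\ge e^{L^2\Theta/4}-e^{-c\Lambda}$. Since $\Theta\ge\gamma_0^2\Lambda^{-2}$, the last term changes the logarithm only by $o(\Theta)$.

\emph{Upper bound.} Let $L>L_+$, and choose $a\in[\frac12,1)$ with $a\kappa>1$. In \eqref{eq:dual} we need only consider those $p$ for which the expression in braces is positive. Such a $p$ satisfies \eqref{eq:hidden} with $X=\Vert e^Gp\Vert$. It suffices to show that $\ln X\le L^2\Theta/4+o(\Theta)$ uniformly in $p$. From Lemma \ref{lem:upper} and $\Vert p\Vert\le1$ we get
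\begin{equation}\label{eq:split}
X\le e^{L^2\Theta/4}+e^{-c\nu}X+\Vert e^GE(a\Lambda,\infty)p\Vert.
\end{equation}
If $\beta\le a\Lambda$, the last term vanishes, and the claim follows from $e^{-c\nu}=o(\Theta)$.

If $\beta>a\Lambda$, then $\beta$ is large and $\Theta\ge a^2\ln^2\Lambda\to\infty$. Fix $K'\in(K_*/a,\kappa K_*)$. We use Lemma \ref{lem:filter} together with $a\Lambda\ge a\beta$, $\Vert p\Vert\le X$ and $Ke^\beta\Ob(p)\le X$. It bounds the last term in \eqref{eq:split} by
\[K'e^\beta\Ob(p)+e^{-\beta/2}X\le\Big(\frac{K'}{\kappa K_*}+o(1)\Big)X.\]
This can be absorbed into the left-hand side. Thus $\ln X\le L^2\Theta/4+O(1)$, and $O(1)=o(\Theta)$ in this case.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $K$ be fixed and $\beta\to\infty$. If $K<K_*$, then $\liminf\rho(\beta,K)>0$. If $K>K_*$, then
\[\ln\rho(\beta,K)+\frac{\beta T}{\delta}\approx\sL^2\,\frac{\delta}{4\alpha T}\ln^2\beta.\]
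\end{corollary}
\begin{proof}
For $K>K_*$ we have $\Lambda\sim\gamma$ and $\Gamma\sim\ln\beta$, so Theorem \ref{thm:main} applies. For $K<K_*$, the optimality of $K_*$ in \eqref{eq:heat} provides a unit vector $p$ with $\Vert e^{-A}p\Vert-K\Vert e^{-tA}p\Vert_{I\times\omega}>0$. By dominated convergence, this number is the limit of $\Vert U(1)p\Vert-K\Ob(p)$, which is at most $\rho(\beta,K)$.
\end{proof}

\subsection{Regular initial states}
The error estimates of \cite{HRV} are proved for $d_0\in H^2(\Omega)$. For initial states in $H^2(\Omega)\cap H^1_0(\Omega)$ the lower bound $e^{-\gamma}$ disappears, but the residual decays very slowly. We also consider the problem with a Tikhonov parameter $\alpha_l>0$ and its worst-case optimal value
\[\overline j(\alpha_l)=\sup_{\Vert\Delta d_0\Vert\le1}\ \min_{l\in L^2(I\times\omega)}\Big\{\frac12\Vert d(T)\Vert^2+\frac{\alpha_l}2\Vert l\Vert^2_{I\times\omega}\Big\}.\]

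\begin{theorem}\label{thm:regular}
Let $\beta>0$ be fixed. As $K\to\infty$ and $\alpha_l\to0$, respectively,
\[\rho_2(\beta,K)\approx\sL^2\,\frac94e^{-\gamma}\Big(\frac{\ln\ln K}{\ln K}\Big)^2,\qquad\sqrt{2\overline j(\alpha_l)}\approx\sL^2\,9e^{-\gamma}\Big(\frac{\ln|\ln\alpha_l|}{\ln\alpha_l}\Big)^2.\]
\end{theorem}
\begin{proof}
Here $\nu\sim\ln K/(3\ln\ln K)$ and $\Theta\to0$. The first claim therefore reads $e^\beta\rho_2\approx\sL^2/(4\nu^2)$. The lower bound follows from \eqref{eq:dual2}, Lemma \ref{lem:lower} and the operator inequality $A^{-1}e^G\ge(\beta+A)^{-1}$.

For the upper bound let $L>L_+$, and let $\Vert p\Vert\le1$ make the expression in braces in \eqref{eq:dual2} positive. Then \eqref{eq:hidden} holds with the constant $X=e^\beta\max\{1,\lambda_1^{-1}\}$. Since $\beta\le\Lambda/2$ for large $K$, Lemma \ref{lem:upper} covers all eigenvalues $b>L^2\Theta/4$. The remaining ones satisfy $\lambda\ge4\nu^2/L^2-\beta$. Hence
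\[\Vert A^{-1}e^Gp\Vert\le\frac{e^{L^2\Theta/4}}{4\nu^2/L^2-\beta}+\frac{e^{-c\nu}X}{\lambda_1}=(1+o(1))\frac{L^2}{4\nu^2}.\]

For the second claim, observe that for every $K$
\[\min\{\rho_2(\beta,K),\sqrt{\alpha_l}K\}\le\sqrt{2\overline j(\alpha_l)}\le\rho_2(\beta,K)+\sqrt{\alpha_l}K.\]
We take $K=\alpha_l^{-1/2}|\ln\alpha_l|^{-1}$ on the left and $K=\alpha_l^{-1/2}|\ln\alpha_l|^{-2}$ on the right. In both cases $\ln K\sim\frac12|\ln\alpha_l|$, and the first claim gives the result.
\end{proof}

\subsection{Semidiscretization in time}
Finally we consider the dG(0) scheme of \cite{HRV} with $M$ steps of length $\tau=T/M$. If $l_m$ denotes the mean of $l$ over the $m$-th subinterval, the scheme reads
\[(\beta+\alpha A)\varphi_m=\beta d_m+l_m,\qquad d_m=d_{m-1}-\frac{\beta\tau}{\delta}(d_m-\varphi_m),\qquad m=1,\dots,M.\]
We impose no bound on the load and set
\[\rho_{2,\tau}=\sup_{\Vert\Delta d_0\Vert\le1}\ \inf_{l\in L^2(I\times\omega)}\Vert d_M\Vert.\]
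By Theorem \ref{thm:regular}, the corresponding quantity for the continuous problem is zero.

\begin{theorem}\label{thm:discrete}
Let $\beta>0$ be fixed. As $M\to\infty$,
\[\rho_{2,\tau}\approx\sL^2\,\frac{e^{-\gamma}}{4M^2}.\]
\end{theorem}
\begin{proof}
Put $\beta_\tau=\beta/(1+\beta\tau)$ and $Y=(\beta_\tau+A)^{-1}$. Elimination of $\varphi_m$ gives
\[d_m=Zd_{m-1}+\tau\beta_\tau Yl_m,\qquad Z=\frac{1+(\beta-\beta_\tau)Y}{1+\beta\tau}.\]
A function $p$ is orthogonal to all states reachable from $d_0=0$ if and only if $Z^iYp=0$ on $\omega$ for $0\le i<M$. Since $Z$ is a polynomial of degree one in $Y$, these functions form the space
\[\mathcal N=\{p\in\Lzwo:\ Y^kp=0\text{ on }\omega\text{ for }k=1,\dots,M\}.\]
Consequently,
\[\rho_{2,\tau}=\sup\{\Vert A^{-1}Z^Mp\Vert:\ p\in\mathcal N,\ \Vert p\Vert\le1\}.\]
We have $\Vert Z\Vert\le1$ and $(1+\beta\tau)^M\to e^\beta$. Since $M(\beta-\beta_\tau)\le\beta^2$, we also have $1\le(1+\beta\tau)^MZ^M\le e^{\beta^2Y}$.

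We apply the results of section 3.1 with $n=M$ and with $\beta_\tau$ in place of $\beta$. For $L<L_-$, Lemma \ref{lem:test} provides a unit vector $p\in\mathcal N$ with
\[(1+\beta\tau)^M\Vert A^{-1}Z^Mp\Vert\ge(Yp,p)\ge(\beta+4M^2/L^2)^{-1}.\]
For $L>L_+$ and any unit vector $p\in\mathcal N$, Proposition \ref{prop:elliptic}(b) gives
\[\Vert A^{-1}Z^Mp\Vert\le\frac{(1+\beta\tau)^{-M}e^{\beta^2L^2/(4M^2)}}{4M^2/L^2-\beta}+\frac{e^{-cM}}{\lambda_1}.\]
These two bounds prove the assertion.
\end{proof}

\section{An example}
We evaluate the asymptotic formulas for the data used in the computations of \cite{HRV}, namely $\Omega=(0,1)^2$, $T=\alpha=1$ and $\delta=0.1$. Let the load act outside the square $D=[\frac14,\frac34]^2$. Then $L_-=L_+=\frac14$ and $\gamma=10\beta$.

For every fixed $K>K_*$, Corollary \ref{cor:threshold} gives
\[\rho(\beta,K)=\exp\Big(-10\beta+\Big(\frac1{640}+o(1)\Big)\ln^2\beta\Big).\]
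Even an exponentially large budget changes little. By Theorem \ref{thm:main}, the choice $K=e^{s\gamma}$ with fixed $s>0$ only divides the constant $1/640$ by $(1+s)^2$. A bounded ratio $\rho/e^{-\gamma}$ is reached with $\ln K=s\gamma\ln\gamma$, and this ratio then tends to $\exp(1/(640s^2))$.

For $\beta=1$ and regular initial states, Theorems \ref{thm:regular} and \ref{thm:discrete} give
\[\rho_2(1,K)\sim\frac{9e^{-10}}{64}\Big(\frac{\ln\ln K}{\ln K}\Big)^2,\qquad\rho_{2,\tau}\sim\frac{e^{-10}}{64M^2}.\]
In terms of the worst-case residual, $M$ time steps with an unlimited budget thus achieve asymptotically what the continuous problem achieves with $\ln K=3M\ln M$, or with the Tikhonov parameter $\alpha_l=M^{-6M}$.

\end{document}
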